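\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\title{A pigeonhole proof of the width inapproximation for online bipartite matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pena and Borodin \cite{PB} proved that a deterministic online algorithm for bipartite matching cannot asymptotically beat the greedy ratio $\frac12$ by maintaining a branching tree of matchings of constant width, or by maintaining $\frac{\log n}{\log\log n}$ matchings in parallel. Their proof uses a recursively defined adversary and a separate simulation argument for branching. We prove both statements in two paragraphs, using an adversary that repeats one move and an analysis that consists of one inequality. The proof applies up to width $(1-o(1))\log n$, even if the algorithm may discard matchings. We also show that this range is asymptotically best possible: width $(1+\epsilon)\log n$ suffices to beat $\frac12$.
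\end{abstract}

\section{Introduction}

For online bipartite matching, the best deterministic approximation ratio is $\frac12$, while randomization achieves $1-\frac1e$ \cite{KVV}. Can a deterministic algorithm recover part of the difference by building a few matchings at once and returning the largest? The main bipartite matching theorem of Pena and Borodin \cite[Theorem 6 and Corollaries 1 and 2]{PB} says that it cannot. It is the source of the known lower bound of $(1-o(1))\log\log n$ on the number of advice bits needed to beat $\frac12$. The purpose of this paper is to give a simple proof of that theorem and its corollaries. (The max-sat, priority and random order results of \cite{PB} are independent of it and are not treated here.)

We list our results next. Section~\ref{sec:prelim} defines the models, and Section~\ref{sec:related} reviews earlier work and identifies the ideas we take from it. The new proof is in Section~\ref{sec:lower}. Section~\ref{sec:upper}, on which that proof does not depend, gives the complementary algorithm. Open problems appear in Section~\ref{sec:conclusion}.

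\subsection{Our results}

\begin{itemize}
\item Every algorithm that holds at most $k$ matchings at a time can be forced to return at most $\frac n2+k2^{k-2}$ edges on a graph with a perfect matching of size $n$. This holds in the width-cut model, the most general of the three width models of \cite{PB}.

\item It follows that width $\log n-\log\log n-\omega(1)$ cannot asymptotically beat $\frac12$, and neither can $\log\log n-\epsilon$ bits of advice, for any fixed $\epsilon>0$. These statements contain the theorem and both corollaries of \cite{PB}.

\item For every fixed $\epsilon>0$, there is an algorithm that beats $\frac12$ using at most $(1+\epsilon)\log n$ parallel matchings. So the threshold is $(1\pm o(1))\log n$ in all three models.
\end{itemize}

\section{Preliminaries: the problem and the models}
\label{sec:prelim}

Logarithms are to base 2, and $[k]=\{1,\ldots,k\}$.

\subsection{The bipartite matching problem}

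The offline side of a bipartite graph is known in advance. The $n$ online vertices arrive one at a time, each with its set of offline neighbours. We call $n$ the size of the instance and allow the algorithm to know it. An offline vertex is \emph{used} by a matching if it lies on one of its edges, and is \emph{free} in that matching otherwise.

\begin{defn}
Let $v(\mathbb{A},I)$ be the size of the matching that algorithm $\mathbb{A}$ returns on instance $I$, and let $v(I)$ be the size of a maximum matching. The \emph{asymptotic approximation ratio} of $\mathbb{A}$ is $\liminf_{n\to\infty}\inf_I v(\mathbb{A},I)/v(I)$, where $I$ ranges over instances of size $n$ with at least one edge.
\end{defn}

\subsection{Width models}

We use the three models of \cite{PB}. In each, $k$ may depend on $n$, and there is no bound on time or memory.

\begin{defn}
A \emph{width-cut-$k$} algorithm is a deterministic algorithm that keeps a nonempty list of at most $k$ matchings, all initially empty. When an online vertex $u$ arrives, it forms a new such list. Each new matching has a \emph{parent} in the old list, and equals either its parent or its parent plus one edge at $u$. The output is a largest matching in the final list.

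In a \emph{width-$k$} algorithm, every matching in the old list must have at least one child. In a \emph{max-of-$k$} algorithm, the list starts with $k$ matchings and each always has exactly one child.
\end{defn}

An inapproximation for width-cut-$k$ therefore holds in all three models.

\subsection{Relation to advice}
\label{sec:advice}

An online algorithm with $b$ bits of advice first receives a $b$-bit string from an oracle that sees the whole instance. Running it on all $2^b$ strings in parallel, and treating any illegal move as leaving the online vertex unmatched, gives a max-of-$2^b$ algorithm that is at least as good on every instance.

\section{Related work}
\label{sec:related}

The deterministic bound of $\frac12$ goes back to Karp, Vazirani and Vazirani \cite{KVV}. In the usual example, an online vertex is offered two neighbours, and the one it declines never appears again. D\"urr, Konrad and Renault \cite{DKR} used the Erd\H{o}s--Szekeres theorem to defeat several algorithms at once, provided that each matches according to a fixed ranking of the offline side. This gave an $\Omega(\log\log\log n)$ advice bound for that class.

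Pena and Borodin \cite{PB} removed the restriction, and theirs is the only earlier proof for general algorithms that we know of. Their adversary first offers all available offline vertices at each step, and then withdraws one that no matching has used. When this is no longer possible, it groups the remaining vertices by the set of matchings that use them, and runs an adversary for fewer matchings on each group. Induction on $k$ gives the bound $\frac n2+c_k$ for max-of-$k$, and a recurrence gives $c_k\le k^k$. To handle width-$k$ for constant $k$, a second induction shows that the adversaries for different numbers of matchings can be made to agree when the algorithm branches.

We keep two of their ideas: withdrawing a neighbour that was not chosen, and grouping offline vertices by the matchings that use them. The change is to form the groups afresh after every arrival and to offer just $k+1$ vertices from one group. Each edge that a matching gains in such a step is then paid for at once by a vertex that it loses. This removes both inductions and the recurrence, as well as the reduction to greedy algorithms.

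On the positive side, Buchbinder, Naor and Wajc \cite{BNW} showed that $(1+o(1))\log\log n$ random or advice bits suffice to beat $\frac12$, even with vertex weights. They rely on \cite{PB} for the lower bound. Their algorithms choose between two neighbours at each step, as in Fahrbach et al.\ \cite{FHTZ}, and draw their choices from a small-bias sample space. Our algorithm in Section~\ref{sec:upper} borrows from this plan, with a Gilbert--Varshamov code in place of the sample space, and also uses the load balancing suggested in \cite{PB}. Its ratio is much closer to $\frac12$ than theirs. Its only purpose is to determine the leading constant of the width threshold.

\section{Bipartite matching results}

\subsection{Width inapproximation}
\label{sec:lower}

The \emph{type} of an offline vertex at a given time is the set of $i\in[k]$ such that the $i$th matching in the current list uses it. There are at most $2^k$ types, and the type of a vertex may change whenever the list does.

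\begin{theorem}\label{thm:main}
For all $n,k\ge1$ and every width-cut-$k$ algorithm, there is an instance with $n$ vertices on each side and a perfect matching on which the algorithm returns at most $\frac n2+k2^{k-2}$ edges.
\end{theorem}

\begin{proof}
Initially all $n$ offline vertices are \emph{available}. In the first stage, as long as some $k+1$ available vertices have the same type, the adversary presents an online vertex $u$ adjacent to exactly these $k+1$ vertices. The algorithm responds with at most $k$ matchings, so some neighbour $u^*$ is matched to $u$ in none of them. The adversary makes $u^*$ unavailable. When this stage ends, at most $k$ vertices of each type are available. In the second stage, for each of these vertices the adversary presents an online vertex adjacent to it alone. The second-stage edges and the edges $uu^*$ together form a perfect matching.

Let $M$ be the output. Following parents backwards, we view $M$ as a single matching that grows over time and is always in the list. Suppose that $M$ matches a first-stage vertex $u$. When $u$ arrived, its neighbours all had the same type and one of them was free in $M$, so $u^*$ was free in $M$ too. Since $u^*$ is not matched to $u$ and has no later neighbour, it stays free. The vertices $u^*$ are distinct, and $M$ ends with $n-|M|$ free offline vertices, so $M$ matches at most $n-|M|$ first-stage vertices. In the second stage, $M$ can gain only available vertices that are free in $M$ when that stage begins. These have at most $2^{k-1}$ types, so there are at most $k2^{k-1}$ of them. Hence
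\[
|M|\le (n-|M|)+k2^{k-1}. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:width}
If $k\le\log n-\log\log n-\omega(1)$, then every width-cut-$k$ algorithm has asymptotic approximation ratio at most $\frac12$. In particular, this holds for width-$k$ algorithms with $k$ constant and for max-of-$\frac{\log n}{\log\log n}$ algorithms.
\end{corollary}

\begin{proof}
We have $k2^k\le \log n\cdot\frac{n}{\log n}\cdot2^{-\omega(1)}=o(n)$. Apply Theorem~\ref{thm:main} for each $n$.
\end{proof}

\begin{corollary}
For every fixed $\epsilon>0$, an online algorithm with at most $\log\log n-\epsilon$ bits of advice has asymptotic approximation ratio at most $\frac12$, even if it knows $n$.
\end{corollary}

\begin{proof}
By Section~\ref{sec:advice}, it yields a max-of-$k$ algorithm with $k\le2^{-\epsilon}\log n$. Apply Corollary~\ref{cor:width}.
\end{proof}

\subsection{An approximation algorithm with logarithmic width}
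\label{sec:upper}

The adversary above depends on finding vertices of equal type. Once $k$ exceeds $\log n$ by a constant factor, an algorithm has room to give partly used vertices types that are far apart. We show that this is enough to beat $\frac12$.

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$ there are $\eta>0$ and a max-of-$k$ algorithm with $k\le(1+\epsilon)\log n$ whose asymptotic approximation ratio is at least $\frac12+\eta$.
\end{theorem}

\begin{proof}
Let $H$ be the binary entropy function, and fix $0<\delta\le\frac18$ with $(1+\epsilon)(1-H(4\delta))>1$. Let $n$ be large, and let $k$ be the largest even integer not exceeding $(1+\epsilon)\log n$.

\medskip\noindent\emph{The code.}
Let $\mathcal C$ be a maximal family of $\frac k2$-subsets of $[k]$ that is closed under complement and has pairwise Hamming distances at least $4\delta k$. Thus $|C\setminus D|\ge2\delta k$ for distinct $C,D\in\mathcal C$. Every $\frac k2$-subset is within distance $4\delta k$ of a member of $\mathcal C$, since otherwise it could be added along with its complement. A Hamming ball of this radius has at most $2^{H(4\delta)k}$ points, and $\binom{k}{k/2}\ge 2^k/(k+1)$. So, for large $n$,
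\[
|\mathcal C|\ge\frac{2^{(1-H(4\delta))k}}{k+1}\ge2n,
\]
and $\mathcal C$ contains at least $n$ complementary pairs.

\medskip\noindent\emph{The algorithm.}
Call the matchings $M_1,\ldots,M_k$. For an offline vertex $v$, let $F(v)$ be the set of $i$ such that $v$ is currently free in $M_i$, and call $v$ \emph{fresh} if $F(v)=[k]$. An online vertex $u$ with at least one neighbour is processed as follows.
\begin{enumerate}
\item If $u$ has two fresh neighbours $v$ and $w$, label them with a complementary pair $C_v,C_w\in\mathcal C$ not used before. In $M_i$, match $u$ to $v$ if $i\in C_w$ and to $w$ if $i\in C_v$. Afterwards $F(v)=C_v$ and $F(w)=C_w$.
\item Otherwise, choose a neighbour $v$ with $|F(v)|$ largest. In each $M_i$, match $u$ to $v$ if $v$ is free, and otherwise to any free neighbour, if there is one.
\end{enumerate}
Each $M_i$ is a maximal matching. In rule 2, a fresh neighbour must be the chosen one, and it becomes used in every matching. Hence, between arrivals, every offline vertex $v$ is fresh, or has $F(v)=\emptyset$, or has a label $C_v\supseteq F(v)$. Distinct vertices have distinct labels.

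\medskip\noindent\emph{The analysis.}
Let $A$ be the size of the output. Fix a maximum matching $M^*$, let $m=|M^*|$, and write $u^*$ for the partner of $u$ in $M^*$, if it has one. Call an offline vertex $v$ \emph{light} while $|F(v)|\ge(\frac12-\delta)k$, and \emph{heavy} afterwards. Let $U_1$ be the set of online vertices processed by rule 1. Let $U_2$ be the set of those processed by rule 2 that have a light neighbour on arrival, and let $U_3$ consist of the rest.

Every $M_i$ matches all of $U_1$, so $|U_1|\le A$. When an offline vertex becomes heavy, it is used in more than $(\frac12+\delta)k$ matchings. At most $\frac k2$ of these uses come from $U_1$ and none come from $U_3$, so more than $\delta k$ come from $U_2$. As $U_2$ accounts for at most $k|U_2|$ uses in all, at most $|U_2|/\delta$ vertices ever become heavy. All neighbours of $U_3$ are among them, so
\begin{equation}\label{eq:first}
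m\le A+|U_2|+|U_2|/\delta .
\end{equation}

Call an online vertex $u$ \emph{surplus} for $i$ if the final $M_i$ matches $u$ and, when $u^*$ exists, also uses $u^*$. By maximality, $M_i$ covers an endpoint of every edge of $M^*$, and each surplus vertex accounts for one further covered vertex. So at most $2|M_i|-m\le2A-m$ vertices are surplus for $i$.

We claim that every $u\in U_2$ is surplus for at least $\delta k$ indices. Evaluate $F$ just before $u$ is processed, and let $v$ be the chosen neighbour. Then $v$ is light, so $|F(v)|\ge\delta k$, and $M_i$ matches $u$ to $v$ for every $i\in F(v)$. If $u^*$ does not exist, or $u^*=v$, or $F(u^*)=\emptyset$, then $u$ is surplus for all these $i$. In the remaining case, $u^*$ is not fresh, since otherwise $v$ would be fresh as well and rule 1 would apply. So $F(u^*)\subseteq C_{u^*}$, and $u$ is surplus for every $i\in F(v)\setminus C_{u^*}$. If $v$ is fresh, this set has size $\frac k2$. If not, then $F(v)\subseteq C_v$, and because $v$ is light,
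\[
|F(v)\setminus C_{u^*}|\ge|C_v\setminus C_{u^*}|-|C_v\setminus F(v)|\ge2\delta k-\delta k=\delta k .
\]
This proves the claim.

Counting the pairs $(u,i)$ with $u$ surplus for $i$ now gives $\delta|U_2|\le2A-m$. Substituting into (\ref{eq:first}), we get $m\le A+L(2A-m)$ with $L=(1+\delta)/\delta^2$. That is,
\[
A\ge\Bigl(\frac12+\frac1{4L+2}\Bigr)m. \qedhere
\]
\end{proof}

\section{Conclusion and Open Problems}
\label{sec:conclusion}

The width inapproximation for bipartite matching follows from the usual two-neighbour example, once the two neighbours are replaced by $k+1$ vertices of the same type. The pigeonhole principle supplies such vertices until at most $k2^k$ remain. By Theorem~\ref{thm:upper}, the resulting width bound of $(1-o(1))\log n$ has the correct leading constant.

Several questions remain. What is the best ratio at width $c\log n$ for a constant $c>1$, and does it depend on whether branching and cutting are allowed? What is the correct additive term in Theorem~\ref{thm:main}, and in particular, is the factor $k$ needed? Finally, our adversary controls the order of arrival. We do not know whether a similar argument applies when width is combined with a priority ordering, a setting that Pena and Borodin \cite{PB} also left for future study.

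\end{document}
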